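\documentclass[11pt,notitlepage,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cat}{\mathrm{cat}}
\newcommand{\kb}[2]{\ket{#1}\!\bra{#2}}

\begin{document}

\title{No catalytic second law under non-entangling operations,\\ and the extent of irreversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The second law of thermodynamics permits the use of any machine that ends its cycle in the state in which it began. Entanglement is irreversible under non-entangling operations, but it has remained open whether such a machine, a catalyst, can restore reversibility, and how large the loss in a cycle can be. Here we settle the first question and answer the second to within one ebit. The two-qutrit state of Lami and Regula still costs one ebit and yields only $\log_2(3/2)$ ebits when non-entangling operations are assisted by a catalyst. The catalyst may be infinite-dimensional and may become correlated with the output, provided that its own state is returned exactly. We also prove that, under non-entangling operations, the cost of every finite-dimensional state is at most the mean of its distillable entanglement and its smaller local entropy. The largest gap between cost and yield in local dimension $d$ lies between $\frac12\log_2 d-1$ and $\frac12\log_2 d$, with or without catalysts, which answers a question of Sen and Lami. For maximally correlated states we obtain a sharper inequality, which the Lami--Regula state saturates. When $d$ is a perfect square, the largest gap in this class is exactly $\log_2\frac{1+\sqrt d}{2}$.
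\end{abstract}

\maketitle

The second law of thermodynamics was discovered by thinking about engines. Its classical formulations put no limit on the size or ingenuity of the apparatus, and ask only that it be back in its initial state when the cycle ends. Axiomatic treatments keep this clause: an auxiliary device may be used freely in an adiabatic process, as long as it is restored~\cite{LY}. It is with this freedom that entropy comes to decide which transformations are possible.

Entanglement obeys a similar law for bipartite pure states~\cite{BBPS}, but not for mixed states under local operations and classical communication (LOCC)~\cite{VC}. Brand\~ao and Plenio~\cite{BP} proposed to recover it by admitting operations that generate a vanishing amount of generalised robustness, and the proofs of the generalised quantum Stein's lemma~\cite{HY,LamiStein} have completed their programme. Lami and Regula~\cite{LR} showed that the law fails if no entanglement may be generated: they found a two-qutrit state that costs more ebits than it yields under all non-entangling operations. Their theorem has since been strengthened in two ways. Kondra et al.~\cite{Kondra} proved that the gap persists at every error below one, and Parentin and Ganardi~\cite{PG} established the strong converse for dilution of arbitrary states. Sen and Lami~\cite{SL} showed that flower states of local dimension $d$ have the unbounded gap $\log_2(1+\sqrt{d/2})-1$.

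Two questions have stayed open. The first, raised in Ref.~\cite{LR}, concerns the engine. Can a catalyst~\cite{JP} close the gap? Irreversibility is known to survive correlated catalysis under LOCC~\cite{LRS} and under completely PPT-preserving operations~\cite{APS}, and for these classes finite-dimensional catalysts do not lower the cost at all~\cite{PG} (see also Refs.~\cite{Schmitt,Wyderka}). For non-entangling operations, the only catalytic bounds we know of are the relative entropy bounds of Ref.~\cite{LRS}, which cannot separate cost from yield. The second question, raised in Ref.~\cite{SL}, concerns the size of the loss. Can the gap approach $\log_2 d$, the whole entanglement capacity of the system?

Here we show that the answer to both questions is no. Catalysts leave the rates of the Lami--Regula state unchanged, even if they are infinite-dimensional and contain infinite entanglement. In the other direction, a universal inequality between cost and yield limits the gap to $\frac12\log_2 d$. We give states that come within one ebit of this limit and whose gap no catalyst can reduce.

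\section*{Catalytic entanglement manipulation}

An operation is \emph{non-entangling} if it is positive, trace preserving, and maps separable states to separable states. The entanglement cost $E_c(\rho)$ is the least number of ebits per copy from which such operations prepare $\rho^{\otimes n}$ with vanishing error. The distillable entanglement $E_d(\rho)$ is the largest number of ebits per copy that they extract. Throughout, $\rho$ is finite-dimensional and logarithms are binary.

In a catalytic protocol Alice and Bob also borrow a bipartite state $\tau$, which may depend on $n$ and may live on any separable Hilbert space. The operation acts jointly on the input and on $\tau$. At the end, the reduced state of the borrowed system must be exactly $\tau$ again, while correlations with the output are unrestricted. (A catalyst of unbounded size that is returned only approximately would allow embezzlement~\cite{vDH}.) As in Ref.~\cite{LR}, we even let the operation generate a sub-exponential amount of entanglement, measured by the standard robustness. We call the resulting rates $E_c^\cat$ and $E_d^\cat$.

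\section*{Irreversibility in the presence of catalysts}

Our examples are \emph{maximally correlated}, that is, supported on the span of the vectors $\ket{ii}$. Let $P$ project onto this span, and let $\Phi_M=\frac1M\sum_{i,j=1}^M\kb{ii}{jj}$. The state of Ref.~\cite{LR} is $\omega_3=\frac12(P-\Phi_3)$. In local dimension $m^2$ we also consider
\begin{equation}\label{eta}
\eta_m=\frac{1}{m(m+1)}\Big(P+\frac1m\sum_{x,y\in\mathbb Z_m^2}e^{2\pi i(x_1y_2-x_2y_1)/m}\kb{xx}{yy}\Big).
\end{equation}

\begin{thm}\label{T1}
Catalysts do not make entanglement reversible under non-entangling operations. Specifically,
\begin{equation}
E_c^\cat(\omega_3)=1>E_d^\cat(\omega_3)=\log\tfrac32 ,
\end{equation}
and for every $m\ge2$,
\begin{equation}
E_c^\cat(\eta_m)=\log m,\qquad E_d^\cat(\eta_m)=\log\frac{2m}{m+1}<1 .
\end{equation}
All these rates are achieved without a catalyst and without generating entanglement.
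\end{thm}

The theorem follows from a general bound: on maximally correlated states, the tempered logarithmic negativity of Ref.~\cite{LR} bounds the catalytic cost from below. If only fidelity $f$ is demanded, the bound is multiplied by $f$ (Theorem~\ref{general}). With the help of a result of Ref.~\cite{PG}, we further show that completely positive catalytic protocols cannot lower the cost of \emph{any} maximally correlated state (Theorem~\ref{allMC}).

\section*{Why do catalysts need a new argument?}

The usual way to remove a catalyst is to run the protocol many times, so that the price of preparing $\tau$ once becomes negligible~\cite{GKS,PG}. From the second run onwards, however, the operation acts on a catalyst that is correlated with earlier outputs. A non-entangling map applied to part of a larger system can create entanglement. Exchanging Alice's and Bob's systems is an example: applied to halves of locally prepared pairs, it distributes ebits. The repeated protocol therefore need not be non-entangling. For the same reason, regularised entanglement measures are not automatically monotone under a single non-entangling map.

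We observe that this effect is nearly invisible to maximally correlated observables. Each run can increase their expectation values only by a constant factor beyond what the consumed ebits account for, whatever the dimensions involved. A constant factor per block of $n$ copies does not affect the rate.

\section*{How irreversible can entanglement be?}

Let $G(d)$ be the supremum of $E_c(\rho)-E_d(\rho)$ over all states on $\C^d\otimes\C^d$, and let $S$ denote the von Neumann entropy.

\begin{thm}\label{T2}
Every finite-dimensional state satisfies
\begin{equation}\label{half}
E_c(\rho)\le\tfrac12\big(E_d(\rho)+\min\{S(\rho_A),S(\rho_B)\}\big).
\end{equation}
Moreover, for every $d\ge2$,
\begin{equation}\label{gap}
\tfrac12\log d-1<G(d)\le\tfrac12\log d ,
\end{equation}
and~\eqref{half} and~\eqref{gap} also hold for the catalytic rates. As $d\to\infty$, the possible limits of $(E_d,E_c)/\log d$ for states on $\C^d\otimes\C^d$ form exactly the triangle $0\le x\le y\le\frac{1+x}2$.
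\end{thm}

The normalised gap $\limsup_d G(d)/\log d$, which Sen and Lami placed in $[\frac12,1]$, is thus equal to $\frac12$. Among maximally correlated states we can also determine the additive constant.

\begin{thm}\label{T3}
Every maximally correlated state on $\C^d\otimes\C^d$, $d\ge2$, satisfies
\begin{equation}\label{sharp}
\big(2^{E_c(\rho)}-1\big)^2\le(d-1)\big(2^{E_d(\rho)}-1\big),\qquad
E_c(\rho)-E_d(\rho)\le\log\frac{1+\sqrt d}{2}.
\end{equation}
The state $\omega_3$ saturates the first inequality. The state $\eta_m$, with $d=m^2$, saturates both.
\end{thm}

\section*{Discussion}

Granting entanglement theory the cyclic machines of thermodynamics does not give it a second law. The failure of reversibility is nevertheless constrained. By~\eqref{half}, the entanglement lost in a cycle, $E_c-E_d$, never exceeds $S(\rho_A)-E_c$, the amount saved by preparing the state optimally instead of compressing and teleporting it. Theorem~\ref{T3} also shows what is special about $\omega_3$: no maximally correlated two-qutrit state with the same yield costs more.

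We do not know whether catalysts can lower the cost of states that are not maximally correlated, or whether~\eqref{sharp} holds for such states. Our catalytic argument also does not cover the PPT-preserving maps considered in Ref.~\cite{LR}.

\section*{Methods}

We define the catalytic rates and outline the arguments. Complete proofs are in the Supplementary Information.

\subsection*{Catalytic transformation rates}

The standard robustness $R^s(\nu)$ of a state $\nu$ is the infimum of all $r\ge0$ such that $\nu=(1+r)\sigma_+-r\sigma_-$ with separable states $\sigma_\pm$~\cite{VT}. A positive trace-preserving map $\Lambda$ is \emph{$\delta$-non-entangling} if $R^s(\Lambda(\sigma))\le\delta$ for every separable state $\sigma$. Given finite-dimensional states $\xi$ and $\mu$, write $\xi\to_\delta\mu$ if there are such a map and a state $\tau$ of a bipartite system $C$ with
\begin{equation}\label{catdef}
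\Tr_O\Lambda(\xi\otimes\tau)=\tau,\qquad \Tr_C\Lambda(\xi\otimes\tau)=\mu .
\end{equation}
Here $O$ is the output system, and separability always refers to the cut between Alice and Bob.

Let $F(\rho,\mu)=\|\sqrt\rho\sqrt\mu\|_1^2$ and $0<f\le1$. We define $E_c^{\cat,f}(\rho)$ as the infimum of the rates $R$ for which there are $\delta_n$ and $\mu_n$ with
\begin{equation}\label{ratedef}
\Phi_2^{\otimes\lfloor Rn\rfloor}\to_{\delta_n}\mu_n,\qquad \log(1+\delta_n)=o(n),\qquad\liminf_{n\to\infty} F(\mu_n,\rho^{\otimes n})\ge f .
\end{equation}
Exchanging the ebits with $\rho^{\otimes n}$ and taking the supremum defines $E_d^{\cat,f}(\rho)$. The rates of the main text correspond to $f=1$.

\subsection*{The main idea: testing the output after every run}

Run a dilution protocol $N$ times with the same catalyst, and apply a test $Q$ to each output. Since the catalyst is stationary, many tests succeed with a probability that does not decay with $N$. We approximate $Q$ in operator norm by a maximally correlated observable $Z$, not necessarily positive, whose entries are exponentially small in $n$. If the protocol consumes too few ebits, correlation functions containing many factors $Z$ decay rapidly with $N$. Expanding $Q=Z+(Q-Z)$ shows that these two facts are incompatible. The catalyst is truncated to finite dimension only once, before the first run, so its size drops out as $N\to\infty$.

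\subsection*{Sketch of the proofs of Theorems~\ref{T2} and~\ref{T3}}

The cost is governed by observables $W$ of either sign that are small on separable states, and the yield by positive ones. We pass from the former to the latter by taking $W^2$. A Schmidt decomposition shows that this loses only one factor of the local dimension, which gives~\eqref{half}. For~\eqref{sharp} we square a weighted sum of witnesses, one for each subset of the copies, and then keep only a well-chosen subset.

\clearpage
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thethm}{S\arabic{thm}}
\setcounter{equation}{0}
\setcounter{thm}{0}
\begin{center}\textbf{\large Supplementary Information}\end{center}

\section{General definitions}

\subsection{Norms and robustness}

For a bounded operator $Y$ on a bipartite system, not necessarily self-adjoint, put
\begin{equation}
w(Y)=\sup_{\|a\|=\|b\|=1}\big|\braket{a\otimes b|Y|a\otimes b}\big|=\sup_{\sigma\text{ separable state}}|\Tr Y\sigma| .
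\end{equation}
The definition of $R^s$ gives, for every state $\nu$ of finite robustness,
\begin{equation}\label{dual}
|\Tr Y\nu|\le\big(1+2R^s(\nu)\big)\,w(Y).
\end{equation}
In finite dimension $R^s$ is finite, and by duality $1+2R^s(\nu)$ is the maximum of $\Tr W\nu$ over self-adjoint $W$ with $w(W)\le1$. Also, $\Phi_M=M\sigma_+-(M-1)\sigma_-$ for separable states $\sigma_\pm$~\cite{VT,LR}. A state is \emph{locally finite} if it is supported on a product of finite-dimensional subspaces. Such states are dense in trace norm and have finite robustness.

An operator $Z=\sum_{i,j=1}^d z_{ij}\kb{ii}{jj}$ is called maximally correlated. For such $Z$ we write
\[
\|Z\|_{\ell_1}=\sum_{i,j}|z_{ij}|,\qquad \|Z\|_{\max}=\max_{i,j}|z_{ij}|\le\|Z\|_\infty .
\]
We also set $\|\id\|_{\max}=1$. Tensor products of maximally correlated operators are maximally correlated, and both norms are multiplicative. The partial transpose $Z^\Gamma=\sum z_{ij}\kb{ij}{ji}$ is a weighted permutation matrix, so $\|Z^\Gamma\|_\infty=\|Z\|_{\max}$.

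The tempered negativity~\cite{LR} is
\begin{equation}\label{tn}
N_\tau(\rho)=\max\big\{\Tr X\rho:\ X=X^\dagger,\ \|X^\Gamma\|_\infty\le1,\ \|X\|_\infty=\Tr X\rho\big\}\ge1 .
\end{equation}
Taking tensor products of feasible operators shows that it is super-multiplicative.

\subsection{Known facts about cost and yield}

We use the following results for finite-dimensional states.
\begin{enumerate}[(F1)]
\item A non-entangling operation can map $\Phi_M$ to $\nu$ if and only if $M\ge1+R^s(\nu)$, and it can then be chosen completely positive~\cite{BP,BD}. Hence $E_c(\rho)\le\limsup_n\frac1n\log(1+R^s(\nu_n))$ for all states $\nu_n$ with $\|\nu_n-\rho^{\otimes n}\|_1\to0$.
\item A maximally correlated state satisfies $1+R^s(\nu)\le\|\nu\|_{\ell_1}$~\cite[Lemma~5]{SL}. Hence $E_c(\nu)\le\log\|\nu\|_{\ell_1}\le\log d$.
\item If $\lambda>2^{E_d(\rho)}$, there are states $\rho_n$ and separable states $\sigma_n$ with $\rho_n\le\lambda^n\sigma_n$ and $\|\rho_n-\rho^{\otimes n}\|_1\to0$. This combines the equality of $E_d$ with the regularised relative entropy of entanglement~\cite{BP,HY,LamiStein} and the asymptotic equipartition property of the latter~\cite{BP,Datta}.
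\item If $\rho$ is maximally correlated with diagonal part $\sigma$, the hashing inequality~\cite{DW} gives $E_d(\rho)\ge S(\sigma)-S(\rho)=D(\rho\|\sigma)$. By the ordinary asymptotic equipartition property~\cite{Tom}, one may then take $\sigma_n=\sigma^{\otimes n}$ in (F3).
\end{enumerate}

\section{Recycling a catalyst}

The norm $w$ is not multiplicative in general. The first lemma shows that it is sub-multiplicative up to a constant when one factor is maximally correlated.

\begin{lemma}\label{tensor}
Let $Y$ and $Y_{ij}$ be bounded operators on a bipartite system $C$, and let $O=\C^d\otimes\C^d$.
\begin{enumerate}[(a)]
\item For unit vectors $a,b,a',b'$, we have $|\braket{a\otimes b|Y|a'\otimes b'}|\le4w(Y)$.
\item $w\big(\sum_{i,j}\kb{ii}{jj}\otimes Y_{ij}\big)\le4\max_{i,j}w(Y_{ij})$.
\item If $D$ is diagonal in the basis $\ket{ij}$ of $O$ and $\|D\|_\infty\le1$, then $w(D\otimes Y)\le w(Y)$.
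\end{enumerate}
In particular, $w(Z\otimes Y)\le4\|Z\|_{\max}\,w(Y)$ if $Z$ is maximally correlated or $Z=\id$.
\end{lemma}

\begin{proof}
(a) The norm of an operator is at most twice its numerical radius. For every unit vector $b$, Alice's operator $\braket{b|Y|b}$ therefore has norm at most $2w(Y)$. It follows that Bob's operator $\braket{a|Y|a'}$ has numerical radius at most $2w(Y)$, and so norm at most $4w(Y)$.

(b) Write Alice's and Bob's unit vectors as $\sum_i\ket i\otimes a_i$ and $\sum_i\ket i\otimes b_i$. By (a) and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{i,j}\braket{a_i\otimes b_i|Y_{ij}|a_j\otimes b_j}\Big|\le4\max_{i,j}w(Y_{ij})\Big(\sum_i\|a_i\|\|b_i\|\Big)^2\le4\max_{i,j}w(Y_{ij}).
\]

(c) In the same notation, the expectation value has modulus at most $\sum_{i,j}\|a_i\|^2\|b_j\|^2w(Y)=w(Y)$.
\end{proof}

Now fix a protocol $\xi\to_\delta\mu$ as in~\eqref{catdef}. For an operator $Z$ on $O$ and a trace-class operator $X$ on $C$, define
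\begin{equation}
\A_Z(X)=\Tr_O\big[(Z\otimes\id)\Lambda(\xi\otimes X)\big],\qquad
\langle Z_1,\dots,Z_N\rangle_X=\Tr\big[\A_{Z_N}\cdots\A_{Z_1}(X)\big].
\end{equation}
Adjoints are defined by $\Tr[\A_Z^\dagger(Y)X]=\Tr[Y\A_Z(X)]$. The map $\A_Z$ is linear in $Z$, and it is positive when $Z\ge0$. The map $\A_\id$ preserves the trace and fixes $\tau$. For self-adjoint $Z$ and $X$, the operator $\A_Z(X)$ is self-adjoint and has trace norm at most $\|Z\|_\infty\|X\|_1$. Thus, for a state $X$ and self-adjoint $Z_k$,
\begin{equation}\label{trivial}
|\langle Z_1,\dots,Z_N\rangle_X|\le\prod_k\|Z_k\|_\infty .
\end{equation}
None of this requires complete positivity. For $I\subseteq[N]=\{1,\dots,N\}$, let $\langle Q^I\rangle_X$ be the correlation function with $Q$ in the slots of $I$ and $\id$ in the others.

\begin{lemma}\label{success}
Let $0\le Q\le\id$ and $0\le s<p=\Tr Q\mu$. There are a locally finite state $\tau'$ and a constant $c>0$ such that, for every $N$, some $I\subseteq[N]$ satisfies
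\[
|I|\ge sN,\qquad\langle Q^I\rangle_{\tau'}\ge c\,2^{-N}.
\]
\end{lemma}

\begin{proof}
Given a state $X$, assign to each $J\subseteq[N]$ the correlation function with $Q$ in the slots of $J$ and $\id-Q$ elsewhere. This defines a probability distribution $\Pr_X$ of a random set $J$, and $\langle Q^I\rangle_X=\Pr_X[J\supseteq I]$.

Since $\A_\id$ fixes $\tau$ and preserves the trace, $\Pr_\tau[k\in J]=p$ for each $k$. The mean of $|J|/N\in[0,1]$ is therefore $p$, whence $\Pr_\tau[|J|\ge sN]\ge p-s$.

Put $c=(p-s)/2$, and choose a locally finite $\tau'$ with $\|\tau-\tau'\|_1\le c$. The probability of any event is a linear function of $X$ with values in $[0,1]$ on states. It therefore changes by at most $c$ when $\tau$ is replaced by $\tau'$, whatever the value of $N$. Thus $\Pr_{\tau'}[|J|\ge sN]\ge c$, and one of the at most $2^N$ sets $I$ with $|I|\ge sN$ has probability at least $c2^{-N}$.
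\end{proof}

\begin{lemma}\label{decay}
Let $\tau'$ be locally finite, and put $\kappa=1+2R^s(\tau')$. Suppose that each $Z_k$ is either maximally correlated or equal to $\id$. Then
\[
|\langle Z_1,\dots,Z_N\rangle_{\tau'}|\le\kappa\,\beta^N\prod_k\|Z_k\|_{\max}
\]
in each of the following cases.
\begin{enumerate}[(a)]
\item The input is $\xi=\Phi_M$, and $\beta=8M(1+2\delta)$.
\item The input satisfies $\xi\le\lambda\sigma_0$ for a separable state $\sigma_0$, all $Z_k$ are positive semi-definite, and $\beta=4\lambda(1+2\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be a separable state of $C$. In case (a), decompose $\Phi_M=M\sigma_+-(M-1)\sigma_-$ and apply~\eqref{dual} to the states $\Lambda(\sigma_\pm\otimes\sigma)$. For every bounded $W$ on $OC$, this gives
\begin{equation}\label{onerun}
\big|\Tr W\Lambda(\Phi_M\otimes\sigma)\big|\le2M(1+2\delta)\,w(W).
\end{equation}
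Taking $W=Z_k\otimes Y$ and using Lemma~\ref{tensor}, we obtain
\begin{equation}\label{step}
w\big(\A_{Z_k}^\dagger(Y)\big)\le\beta\|Z_k\|_{\max}\,w(Y).
\end{equation}
In case (b), let $Y\ge0$. Then $\A_{Z_k}^\dagger(Y)\ge0$, and positivity of $\Lambda$ gives
\[
\Tr\A_{Z_k}^\dagger(Y)\sigma\le\lambda\Tr(Z_k\otimes Y)\Lambda(\sigma_0\otimes\sigma)\le\lambda(1+2\delta)\,w(Z_k\otimes Y).
\]
So~\eqref{step} holds for $Y\ge0$.

In both cases the correlation function equals $\Tr[\tau'\A_{Z_1}^\dagger\cdots\A_{Z_N}^\dagger(\id)]$. Apply~\eqref{dual} once and~\eqref{step} $N$ times, and use $w(\id)=1$.
\end{proof}

Comparing the last two lemmas gives one-shot bounds in which the catalyst no longer appears.

\begin{prop}\label{oneshot}
\leavevmode
\begin{enumerate}[(a)]
\item Let $Q$ and $Z$ be self-adjoint and maximally correlated, with $0\le Q\le\id$, $\|Q-Z\|_\infty\le2^{-L}$ and $\|Z\|_{\max}\le2^{-r}$, where $L>0$ and $r\ge0$. If $\Phi_M\to_\delta\mu$, then
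\[
\big(\Tr Q\mu-4/L\big)\,r\le\log M+\log(1+2\delta)+5 .
\]
\item If $\xi\le\lambda\sigma_0$ for a separable state $\sigma_0$, and $\xi\to_\delta\mu$, then
\[
(\Tr\Phi_M\mu)\log M\le\log\lambda+\log(1+2\delta)+3 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Both claims are trivial if the trace on the left vanishes, so assume that it does not.

(a) Fix $0\le s<\Tr Q\mu$, and take $\tau'$, $c$ and $I$ from Lemma~\ref{success}. Put $\gamma=4/L$. Substituting $Q=Z+(Q-Z)$ in each slot of $I$ expands $\langle Q^I\rangle_{\tau'}$ into at most $2^N$ terms, of two kinds.

Suppose that a term contains $Q-Z$ at least $\gamma N$ times. Since $\|Z\|_\infty\le2$, Eq.~\eqref{trivial} bounds its modulus by $2^N2^{-L\gamma N}=8^{-N}$.

Every other term contains $Z$ at least $(s-\gamma)N$ times. Since $\|Q-Z\|_{\max}\le1$, Lemma~\ref{decay}(a) bounds its modulus by $\kappa\beta^N2^{-r(s-\gamma)N}$.

Summing over the terms,
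\[
c\,2^{-N}-4^{-N}\le\kappa\big(2\beta\,2^{-r(s-\gamma)}\big)^N .
\]
The constants $c$ and $\kappa$ do not depend on $N$. Taking $N$th roots and letting $N\to\infty$ gives $r(s-\gamma)\le2+\log\beta$. Now let $s\to\Tr Q\mu$.

(b) Lemma~\ref{success} with $Q=\Phi_M$, together with Lemma~\ref{decay}(b) and $\|\Phi_M\|_{\max}=1/M$, gives $c2^{-N}\le\kappa\beta^NM^{-sN}$ for all $N$. Hence $s\log M\le1+\log\beta$. Let $s\to\Tr\Phi_M\mu$.
\end{proof}

\section{Main results: irreversibility under catalysis}

To use Proposition~\ref{oneshot}(a), we must turn a tempered witness into an approximate test. Kondra et al.~\cite{Kondra} constructed related witnesses under an additional spectral condition. The Chebyshev approximation of the AND function~\cite{NS} lets us dispense with that condition.

\begin{lemma}\label{poly}
Let $\rho$ be maximally correlated, and put $t=N_\tau(\rho)$. There are a maximally correlated projector $\Pi$ with $\Tr\Pi\rho=1$ and self-adjoint maximally correlated operators $Z_n$ such that
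\[
\|Z_n-\Pi^{\otimes n}\|_\infty\to0,\qquad\|Z_n\|_{\max}\le t^{-n}2^{o(n)} .
\]
\end{lemma}

\begin{proof}
Let $X$ be optimal in~\eqref{tn}, and put $W=PXP/t$. Then $\|W\|_\infty\le1$ and $\Tr W\rho=1$. Since $\braket{ii|X|jj}$ is an entry of $X^\Gamma$, we also have $\|W\|_{\max}\le1/t$. Let $\Pi\le P$ project onto the eigenspace of $W$ with eigenvalue $1$, so that $\Tr\Pi\rho=1$.

The operator $K=\sum_{k=1}^n(\id-\Pi)_k$ commutes with $W^{\otimes n}$ and has spectrum in $\{0,\dots,n\}$. Its kernel is the range of $\Pi^{\otimes n}$. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil n^{2/3}\rceil\le n$, and set
\[
q(x)=\frac{T_\ell\big(1+2(1-x)/n\big)}{T_\ell(1+2/n)},\qquad Z_n=W^{\otimes n}q(K).
\]
We have $q(0)=1$. For $1\le x\le n$, the argument in the numerator lies in $[-1,1]$, so $|q(x)|\le1/T_\ell(1+2/n)\le1$. Since $T_\ell(y)\ge\frac12(y+\sqrt{y^2-1})^\ell$ for $y\ge1$,
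\[
\|Z_n-\Pi^{\otimes n}\|_\infty\le2\big(1+2/\sqrt n\big)^{-\ell}\to0 .
\]

Newton's formula gives $q(x)=\sum_{j=0}^\ell c_j\binom xj$, where $c_j=\sum_{i=0}^j(-1)^{j-i}\binom jiq(i)$ satisfies $|c_j|\le2^j$. Moreover, $\binom Kj=\sum_{|J|=j}\prod_{k\in J}(\id-\Pi)_k$. Therefore
\[
Z_n=\sum_{|J|\le\ell}c_{|J|}\,(W-\Pi)^{\otimes J}\otimes W^{\otimes([n]\setminus J)} .
\]
This operator is maximally correlated. As $\|W-\Pi\|_{\max}\le\|W-\Pi\|_\infty\le1$,
\[
\|Z_n\|_{\max}\le\sum_{j=0}^\ell\binom nj2^jt^{j-n}\le(\ell+1)(2nt)^\ell\,t^{-n}=t^{-n}2^{o(n)} .\qedhere
\]
\end{proof}

\begin{thm}\label{general}
Let $0<f\le1$.
\begin{enumerate}[(a)]
\item If $\rho$ is maximally correlated, then $E_c^{\cat,f}(\rho)\ge f\log N_\tau(\rho)$.
\item If $\rho\le\lambda\sigma$ for a separable state $\sigma$, then $E_d^{\cat,f}(\rho)\le f^{-1}\log\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We may assume that $t=N_\tau(\rho)>1$. Consider protocols as in~\eqref{ratedef}, and take $\Pi$ and $Z_n$ from Lemma~\ref{poly}. Monotonicity of the fidelity under measurements gives $\Tr\Pi^{\otimes n}\mu_n\ge F(\mu_n,\rho^{\otimes n})$. For large $n$, Proposition~\ref{oneshot}(a) applies with $Q=\Pi^{\otimes n}$, $Z=Z_n$, $L=L_n\to\infty$ and $r=n\log t-o(n)$. It yields
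\[
\big(f-o(1)\big)\big(n\log t-o(n)\big)\le Rn+o(n),
\]
so $R\ge f\log t$.

(b) Apply Proposition~\ref{oneshot}(b) to $\rho^{\otimes n}\le\lambda^n\sigma^{\otimes n}$ with $M=2^{\lfloor Rn\rfloor}$. Since $\Tr\Phi_M\mu_n=F(\mu_n,\Phi_M)$, dividing by $n$ gives $fR\le\log\lambda$.
\end{proof}

For $f=1$, finite-dimensional catalysts and no entanglement generation, part~(b) already follows from Ref.~\cite{LRS}.

Our examples come from equiangular tight frames. Let $\Pi\le P$ be a projector of rank $r$ on $\C^d\otimes\C^d$, with $1\le r<d$. Suppose that, in the basis $\ket{ii}$, its diagonal entries all equal $r/d$ and its off-diagonal entries all have the same modulus. We then call $\Pi/r$ a \emph{frame state}.

\begin{prop}\label{frames}
A frame state $\rho$ of rank $r\le(d+\sqrt d)/2$ satisfies
\[
E_c^\cat(\rho)=E_c(\rho)=\log t,\qquad E_d^\cat(\rho)=E_d(\rho)=\log\frac dr,
\]
where $t=1+\sqrt{(d-1)(d/r-1)}=\|\rho\|_{\ell_1}=N_\tau(\rho)$.
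\end{prop}

\begin{proof}
Let $\theta$ be the modulus of the off-diagonal entries of $\Pi$. The identity $\Pi^2=\Pi$ gives $(d-1)\theta^2=\frac rd(1-\frac rd)$, and hence $\|\rho\|_{\ell_1}=1+d(d-1)\theta/r=t$.

All $d^2$ entries of the maximally correlated operator $X=P+(\Pi-\frac rdP)/\theta$ have modulus one, so $\|X^\Gamma\|_\infty=1$. Its eigenvalue on the range of $\Pi$ is $t$, and its eigenvalue on the range of $P-\Pi$ is $-(d-t)/(t-1)\le0$. The assumption on $r$ is equivalent to $t^2\ge d$, that is, to $(d-t)/(t-1)\le t$. Thus $X$ is feasible in~\eqref{tn}, and by Theorem~\ref{general}(a) and (F2),
\[
\log t\le\log N_\tau(\rho)\le E_c^\cat(\rho)\le E_c(\rho)\le\log t .
\]
The diagonal part of $\rho$ is the separable state $P/d$, and $\rho\le\frac dr\cdot P/d$. By (F4) and Theorem~\ref{general}(b),
\[
\log\frac dr\le E_d(\rho)\le E_d^\cat(\rho)\le\log\frac dr .\qedhere
\]
\end{proof}

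\begin{proof}[Proof of Theorem~\ref{T1}]
The state $\omega_3$ is a frame state with $d=3$ and $r=2$, so $t=2$.

The matrix $H_{xy}=e^{2\pi i(x_1y_2-x_2y_1)/m}$ is Hermitian and has unit diagonal. Its rows are distinct characters of $\mathbb Z_m^2$, so $H^2=m^2\id$. Hence $\frac12(\id+H/m)$ is a projector of rank $r=m(m+1)/2$, with constant diagonal and off-diagonal entries of modulus $1/(2m)$. Thus $\eta_m$ is a frame state with $d=m^2$, $r=(d+\sqrt d)/2$ and $t=m$.

Proposition~\ref{frames} gives all the stated rates.
\end{proof}

\begin{rem}
The factor $f$ in Theorem~\ref{general}(a) is optimal. Catalytic LOCC protocols reach fidelity $f$ at $f$ times the LOCC cost~\cite[Theorem~6]{PG}, and $\omega_3$ is a mixture of states that each contain one ebit. Hence $E_c^{\cat,f}(\omega_3)=f$. For $\eta_m$, the gap at fidelity $f$ is at least $f\log m-1/f$, which is unbounded in $m$ for every fixed $f>0$.
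\end{rem}

\section{How large can the gap be?}

\subsection{Arbitrary states}

\begin{lemma}\label{square}
Let $\nu$ and $\sigma$ be finite-dimensional states, with $\sigma$ separable and $\nu\le\lambda\sigma$. If one party's dimension is $k$, then $1+2R^s(\nu)\le4\sqrt{k\lambda}$.
\end{lemma}

\begin{proof}
Let $W$ be self-adjoint with $w(W)\le1$, and let $u$ be a unit product vector. By Lemma~\ref{tensor}(a), the overlap of $Wu$ with any unit product vector has modulus at most $4$. So $Wu$ has at most $k$ Schmidt coefficients, each at most $4$, and $\braket{u|W^2|u}=\|Wu\|^2\le16k$. Consequently
\[
(\Tr W\nu)^2\le\Tr W^2\nu\le\lambda\Tr W^2\sigma\le16k\lambda .
\]
Maximising over $W$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix $\lambda>2^{E_d(\rho)}$ and $\varepsilon>0$, and take $\rho_n\le\lambda^n\sigma_n$ from (F3). Let $\Theta_n$ be a typical projector on Alice's side, of rank at most $2^{n(S(\rho_A)+\varepsilon)}$, with $\Tr\Theta_n\rho_A^{\otimes n}\to1$. By the gentle measurement lemma, the states $\nu_n=\Theta_n\rho_n\Theta_n/\Tr\Theta_n\rho_n$ satisfy $\|\nu_n-\rho^{\otimes n}\|_1\to0$.

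For large $n$ we have $\nu_n\le2\lambda^n\sigma_n'$, where $\sigma_n'$ is the separable state obtained by normalising $\Theta_n\sigma_n\Theta_n$. Apply Lemma~\ref{square} with Alice's space restricted to the range of $\Theta_n$. By (F1),
\[
E_c(\rho)\le\tfrac12\big(\log\lambda+S(\rho_A)+\varepsilon\big).
\]
Let $\varepsilon\to0$ and $\lambda\to2^{E_d(\rho)}$. The same argument applies on Bob's side, which proves~\eqref{half}. It follows that $E_c-E_d\le\frac12(\log d-E_d)\le\frac12\log d$. Both upper bounds carry over to the catalytic rates, because $E_c^\cat\le E_c$ and $E_d^\cat\ge E_d$.

For the lower bound in~\eqref{gap}, embed $\eta_m$ locally in $\C^d\otimes\C^d$, with $m=\lfloor\sqrt d\rfloor$. (Here $\eta_1$ is a product state.) Its gap, with or without catalysts, is $\log\frac{m+1}2>\frac12\log d-1$.

Finally, $0\le E_d\le E_c$ and~\eqref{half} confine all limits of $(E_d,E_c)/\log d$ to the triangle. Given a point $(x,y)$ of the triangle, put $k=\lfloor d^x\rfloor$ and $m=\lfloor d^{y-x}\rfloor$. The maximally correlated state $\eta_m\otimes\Phi_k$ has local dimension $m^2k\le d^{2y-x}\le d$. Its $\ell_1$ norm is $mk$, and its tempered negativity is at least $mk$ by super-multiplicativity. It is also a normalised projector with uniform diagonal. The two chains of inequalities in the proof of Proposition~\ref{frames} therefore give $E_c=\log mk$ and $E_d=\log\frac{2mk}{m+1}$. Divided by $\log d$, these tend to $y$ and $x$.
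\end{proof}

\subsection{Maximally correlated states}

The next lemma bounds all marginals of a state at once. For one copy it is a Cauchy--Schwarz estimate of the kind used for projection constants, where equiangular tight frames are also extremal~\cite{KLL}.

\begin{lemma}\label{subsets}
Let $\nu\le\lambda\sigma$ be maximally correlated states of $n$ pairs of $d$-dimensional systems, with $\sigma$ diagonal. Let $\nu_J$ be the marginal of $\nu$ on the pairs in $J\subseteq[n]$, with $\nu_\emptyset=1$. For every $y>0$,
\[
\sum_{J\subseteq[n]}y^{|J|}\|\nu_J\|_{\ell_1}\le\sqrt\lambda\,\big(1+2y+dy^2\big)^{n/2}.
\]
\end{lemma}

\begin{proof}
Identify $\ket{ii}$ with $\ket i\in\C^d$ in each pair. This identification is compatible with tracing out pairs. Choose a Hermitian matrix $U_J$ with entries of modulus at most one such that $\Tr U_J\nu_J=\|\nu_J\|_{\ell_1}$, and extend it by the identity outside $J$.

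For strings $i,j\in[d]^n$, the product $\braket{i|U_I|j}\braket{j|U_J|i}$ vanishes unless $i$ and $j$ agree outside $I\cap J$. Hence $|\braket{i|U_IU_J|i}|\le d^{|I\cap J|}$. Put $V=\sum_Jy^{|J|}U_J$. Since $\sigma$ is diagonal,
\[
(\Tr V\nu)^2\le\Tr V^2\nu\le\lambda\Tr V^2\sigma\le\lambda\sum_{I,J}y^{|I|+|J|}d^{|I\cap J|}=\lambda\big(1+2y+dy^2\big)^n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Put $t=2^{E_c(\rho)}\in[1,d]$. Fix $\lambda>2^{E_d(\rho)}$, $y>0$ and $0<q<1$. By (F4), there are states $\rho_n\le\lambda^n\sigma^{\otimes n}$ with $\|\rho_n-\rho^{\otimes n}\|_1\to0$, where $\sigma$ is the diagonal part of $\rho$. The operator inequality forces $\rho_n$ to be maximally correlated.

For each $k$, set $n=\lceil k/q\rceil$. Let $\nu_k$ be a $k$-pair marginal of $\rho_n$ with the least $\ell_1$ norm. Then $\|\nu_k-\rho^{\otimes k}\|_1\to0$, and Lemma~\ref{subsets} gives
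\[
\binom nky^k\|\nu_k\|_{\ell_1}\le\big[\lambda(1+2y+dy^2)\big]^{n/2}.
\]
By (F1) and (F2), $\log t\le\limsup_k\frac1k\log\|\nu_k\|_{\ell_1}$. Since $k/n\to q$, we obtain
\[
h_2(q)+q\log(yt)\le\tfrac12\log\big[\lambda(1+2y+dy^2)\big],
\]
where $h_2$ is the binary entropy. For $q=yt/(1+yt)$ the left-hand side equals $\log(1+yt)$. In terms of $u=y/(1+y)$, the resulting inequality reads
\[
\big(1+(t-1)u\big)^2\le\lambda\big(1+(d-1)u^2\big).
\]
By continuity, it holds for all $u\in[0,1]$ and for $\lambda=2^{E_d(\rho)}$. Choosing $u=(t-1)/(d-1)$ gives
\[
1+\frac{(t-1)^2}{d-1}\le2^{E_d(\rho)},
\]
which is the first inequality in~\eqref{sharp}. The second follows from it:
\[
2^{E_c(\rho)-E_d(\rho)}\le\frac{d-1}{t+d/t-2}\le\frac{d-1}{2\sqrt d-2}=\frac{1+\sqrt d}2 .
\]
Every state in Proposition~\ref{frames} saturates the first inequality. For $\eta_m$ we also have $t=\sqrt d$, so it saturates the second.
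\end{proof}

\section{Further considerations}

\subsection{Catalysis for all maximally correlated states}

The next result uses one further input, on which Theorems~\ref{T1}--\ref{T3} do not depend. Define
\[
E^b(\rho)=\lim_{k\to\infty}\frac1k\inf_\Omega\log\big(1+R^s(\Omega)\big),
\]
where $\Omega$ runs over permutation-invariant states of $k$ pairs with one-pair marginal $\rho$. Parentin and Ganardi proved that the cost is the lower semicontinuous envelope of the broadcast-regularised one-shot cost~\cite[Eq.~(S289)]{PG}. For non-entangling operations, in view of (F1), this reads
\begin{equation}\label{broadcast}
E_c(\rho)=\lim_{\varepsilon\to0}\ \inf_{\|\rho'-\rho\|_1\le\varepsilon}E^b(\rho').
\end{equation}

\begin{thm}\label{allMC}
If the maps in~\eqref{catdef} are required to be completely positive, then $E_c^\cat(\rho)=E_c(\rho)$ for every maximally correlated state $\rho$.
\end{thm}

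\begin{proof}
The inequality $E_c^\cat\le E_c$ follows from (F1). For the converse, take protocols as in~\eqref{ratedef} with $f=1$. Fix $n$, put $M=2^{\lfloor Rn\rfloor}$, and choose a locally finite $\tau'$ within trace norm $1/n$ of the catalyst. Put $\kappa=1+2R^s(\tau')$.

On the output block of $n$ pairs, consider the channel $\mathcal E(X)=PXP+\Tr[(\id-P)X]\kb{11}{11}$, which fixes $\rho^{\otimes n}$. Run the protocol $N$ times starting from $\tau'$, and apply $\mathcal E$ to each output. By complete positivity, the outputs have a joint state $\Omega$, and it is maximally correlated. Its entries are $\langle B_{i_1j_1},\dots,B_{i_Nj_N}\rangle_{\tau'}$, where $B_{11}=\kb{11}{11}+\id-P$ and $B_{ij}=\kb{ii}{jj}$ otherwise.

Equation~\eqref{onerun} and Lemma~\ref{tensor}(b,c) give, for all bounded $Y_{ij}$,
\[
w\Big(\sum_{i,j}\A^\dagger_{B_{ij}}(Y_{ij})\Big)\le\beta\max_{i,j}w(Y_{ij}),\qquad\beta=10M(1+2\delta_n).
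\]
Let $z$ be any array of coefficients of modulus at most one. Applying this bound $N$ times, starting with the sum over $(i_N,j_N)$, shows that
\[
w\Big(\sum z_{i_1j_1\dots i_Nj_N}\,\A^\dagger_{B_{i_1j_1}}\cdots\A^\dagger_{B_{i_Nj_N}}(\id)\Big)\le\beta^N .
\]
Choose $z$ to cancel the phases of the entries of $\Omega$. Then~\eqref{dual} gives $\|\Omega\|_{\ell_1}\le\kappa\beta^N$.

The map $\A_\id$ contracts the trace norm and fixes the catalyst. Each block marginal of $\Omega$ is therefore within $\varepsilon_n=\|\mu_n-\rho^{\otimes n}\|_1+1/n$ of $\rho^{\otimes n}$. Hence the average one-pair marginal $\rho'$ of $\Omega$ is within $\varepsilon_n$ of $\rho$.

Symmetrised tensor powers of $\Omega$ have one-pair marginal $\rho'$. The $\ell_1$ norm is multiplicative and does not increase under symmetrisation. Taking $N\ge\log\kappa$ and using (F2), we find
\[
E^b(\rho')\le\frac{\log\|\Omega\|_{\ell_1}}{Nn}\le\frac{1+\log\beta}{n}=R+o(1).
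\]
Since $\varepsilon_n\to0$, Eq.~\eqref{broadcast} gives $E_c(\rho)\le R$.
\end{proof}

\subsection{The measure of generated entanglement}

Without catalysts, irreversibility also persists when the generated entanglement is measured by the negativity~\cite{LR}. That variant has no catalytic analogue. Let $\zeta$ be an entangled state with positive partial transpose. Then $E_d(\zeta)>0$, because the regularised relative entropy of entanglement is faithful~\cite{Piani}. Take $\zeta^{\otimes k}$ as the catalyst, distil it by a non-entangling map, and prepare a fresh copy of $\zeta^{\otimes k}$ to return. This operation creates no negativity from separable inputs, yet it produces arbitrarily many ebits as $k$ grows. This is why our definition uses the standard robustness.

\end{document}
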